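# Sharp Oracle Bounds for Safety with an Optimizer in the Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a safe policy is computed by an optimizer running in feedback with the plant, singular perturbation theory guarantees safety provided that the optimizer is fast enough. For a cost with condition number $\kappa$ and a Control Barrier Function (CBF) with margin $\eta$, the available certificate corresponds to order $\kappa/\eta$ gradient queries per unit time. We determine how far this rate can be lowered. We consider warm-started, possibly randomized algorithms, control-affine plants with unconstrained inputs, and smooth strongly convex costs with Lipschitz minimizers. Rates are worst-case over all dimensions and over barriers with bounded gradient but unrestricted curvature. For large $\kappa$, small $\eta$, and fixed regularity constants, horizon and failure probability, we obtain matching upper and lower bounds. The rate $\kappa/\eta$ is optimal if only the cost gradient at the current state is available. Access to the barrier value and gradient lowers it to $\min\{\sqrt\kappa/\eta,\eta^{-2}\}$. If other states may also be queried, the two rates become $\sqrt\kappa\,\eta^{-2/3}$ and $\min\{\sqrt\kappa\,\eta^{-2/3},\kappa^{1/4}/\eta,\eta^{-2}\}$.

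## I. Introduction

Controllers based on CBFs are usually defined as solutions of optimization problems [1]. When the solver is iterative, the plant moves while the solution is being computed. Safety then depends on the speed of the solver.

Di Gregorio, Carnevale and Notarstefano [2], [3] treat the solver as the fast part of a singularly perturbed system. Their composite barrier lifts a reduced-order certificate with margin $\eta$ whenever the timescale parameter is below a threshold that is linear in $\eta$ for small margins. Two-timescale safety filters are also analyzed in [4], and adaptive certificates for singularly perturbed systems in [5]. These works give sufficient conditions for prescribed fast dynamics. We ask what the best choice of fast dynamics can achieve.

The closest lower bounds concern tracking and convergence. Madden, Becker and Dall'Anese [6] consider a minimizer that moves by $\epsilon$ per query. They show that gradient descent has worst-case tracking error of order $\kappa\epsilon$. They also show that $\sqrt\kappa\,\epsilon$ is optimal among methods whose iterates lie in the span of past gradients, and attain it by accelerating on stale costs. Lessard and Seiler [7] show that no linear time-invariant method has a better certified rate than gradient descent for sector-bounded gradients. Tracking to accuracy $\eta$ with the method of [6] thus gives safety with order $\sqrt\kappa/\eta$ queries per unit time.

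Our contribution is to determine the query rate needed for safety itself in four oracle models, under the restrictions listed in the abstract. The rate obtained from [2] cannot be improved by any nonlinear or randomized algorithm that uses the same information as a gradient flow. With more information, safety can be polynomially cheaper than tracking. The exponent of $1/\eta$ can be lowered to $2/3$, or that of $\kappa$ to $1/4$, and the two gains cannot be combined. The main step in the lower bound is the construction of a valid CBF whose values and gradients conceal the direction in which the safe set is moving.

Several of our tools are borrowed. One algorithm uses the regret argument of Zinkevich [8] together with gradient sampling at a random point of each step, as in the online-to-nonconvex conversion of [9]. Its update resembles the adaptation law for CBFs in [10]. Another uses the $3/2$ rate of randomized integration [11], [12] and multilevel debiasing of minimizers [13]. Our hard costs are Nemirovski functions [14], with smoothing as in [15], random hidden directions as in [16], and a wall against large queries as in [17].

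Section II recalls two standard estimates. Sections III and IV state the problem and relate it to [2]. Section V presents the result and the algorithms. The proof is in the Appendix.

*Notation.* Norms are Euclidean or induced, $r_+:=\max\{r,0\}$, and $\nabla_2$ is the gradient in the second argument. The projection onto the closed ball with center $c$ and radius $r$ is $\Pi_{c,r}$.

## II. Preliminaries on First-Order Methods and Concentration

**Lemma 1.** Let $F$ be $1$-strongly convex with $\kappa$-Lipschitz gradient. A gradient step of size $1/\kappa$ multiplies the distance to the minimizer by at most $1-1/\kappa$. A run of $n_s:=\lceil8\sqrt\kappa\rceil$ accelerated gradient steps multiplies it by at most $1/4$.

The first claim is classical. The second follows from strong convexity and the bound $F(w_i)-F(w^\star)\le2\kappa\|w_0-w^\star\|^2/(i+1)^2$ of [18, Thm. 4.4].

Given a horizon $T\ge1$, we call an interval *short* if it lies in $[0,T]$ and has length at most one.

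**Lemma 2.** Let $H\in(0,2]$, $\delta\in(0,1)$, and let $X_0,X_1,\dots$ be martingale differences in a Euclidean space with $\|X_i\|\le bH$. With probability at least $1-\delta$, every short interval $I$ satisfies
$$\Big\|\sum_{i:\,[iH,(i+1)H)\subseteq I}X_i\Big\|\le8b\sqrt{H\log(4T/\delta)}.$$

*Proof.* Split the indices into consecutive groups of $n=\lceil1/H\rceil\le3/H$. By [19, Thm. 3.5], some partial sum within a given group has norm at least $r$ with probability at most $2\exp(-r^2/(2nb^2H^2))$. Take $r=b\sqrt{6H\log(4T/\delta)}$ and a union bound over the at most $2T$ relevant groups. The displayed sum meets at most two groups, so its norm is at most $3r$. $\square$

## III. Oracle Bounds for Safety: Problem Statement

### A. Plant, Cost and Reduced-Order Certificate

Consider the plant
$$\dot x=f_0(x)+B(x)u,\qquad x(0)=x_0\in\mathbb R^n,\quad u\in\mathbb R^m.\tag{1}$$
The intended policy is $\pi(x):=\arg\min_uJ(x,u)$, and the reduced-order closed loop is $f_\pi:=f_0+B\pi$. An *instance* consists of a plant, a cost $J$ and a barrier $h$ satisfying the following assumptions, with $\kappa,L\ge1$ and $\eta>0$.

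**Assumption 1.** Each $J(x,\cdot)$ is $1$-strongly convex with $\kappa$-Lipschitz gradient. The map $\nabla_2J$ is locally Lipschitz and $\pi$ is continuously differentiable.

**Assumption 2.** The function $h$ is continuously differentiable, $\mathcal C:=\{h\ge0\}$ is compact, and $h(x_0)\ge\eta$. For some $L$-Lipschitz $\alpha\in\mathcal K_\infty$,
$$\nabla h(x)^\top f_\pi(x)\ge-\alpha(h(x))+\eta\qquad\text{for all }x\in\mathcal C.\tag{2}$$

**Assumption 3.** On $\mathbb R^n$, the maps $f_\pi$, $B$, $\pi$ and $\nabla h$ are bounded in norm by $L$, and the first three are $L$-Lipschitz.

Condition (2) is the robust CBF condition of [2]. As in that work, no bound is placed on the curvature of $h$, nor on how quickly $\nabla_2J$ varies with $x$.

### B. Fast Algorithms

An *algorithm* is a causal, measurable, possibly randomized rule that generates a locally bounded input. It knows the plant, the numerical parameters and the warm start $\pi(x_0)$. It observes $x(t)$ continuously, and its memory and arithmetic are unlimited.

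Its only other access to $J$ and $h$ is one query in each slot $[i\epsilon,(i+1)\epsilon)$, made at an instant of its choice and answered at once. A query is a pair $(\hat x,w)\in\mathbb R^n\times\mathbb R^m$. We distinguish two oracles and two kinds of algorithm.

- The *cost oracle* returns $\nabla_2J(\hat x,w)$. The *cost-and-barrier oracle* also returns $h(\hat x)$ and $\nabla h(\hat x)$.
- A *current-state* algorithm must use $\hat x=x(t)$ at the query time $t$. An *unrestricted* algorithm may use any $\hat x$, including stored and predicted states.

This gives four classes. We set $K:=\kappa$ for current-state algorithms and $K:=\sqrt\kappa$ for unrestricted ones.

## IV. Motivating Scenario

In the manipulator example of [2, Sec. VI-B], the safety constraint enters $J$ through a smooth penalty. The input is generated by
$$\epsilon_f\,\dot z=-\nabla_2J(x,z),\qquad u=z.\tag{3}$$
With the Lyapunov function $\|z-\pi(x)\|^2$, the proof of [2, Thm. 1] certifies safety for
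$$\epsilon_f<\frac{2\eta}{K_1K_3+K_2\eta},$$
where the constants $K_1,K_2,K_3$ are bounded in terms of $L$.

A flow can be sped up by rescaling time, so comparing solvers requires a unit of work. One Euler step of size $1/\kappa$ per slot corresponds to $\epsilon_f=\kappa\epsilon$. The certificate therefore asks for a margin of order $\kappa\epsilon$. This implementation of (3) is a current-state algorithm using the cost oracle.

## V. Oracle Bounds for Safety: Main Result

For $\epsilon\in(0,1]$, define the critical margin $\eta_\star$ of each class as follows.

| $\eta_\star$ | Cost oracle | Cost-and-barrier oracle |
|---|---|---|
| Current-state | $\min\{\kappa\epsilon,\ 1\}$ | $\min\{\sqrt\kappa\,\epsilon,\ \sqrt\epsilon\}$ |
| Unrestricted | $\min\{(\sqrt\kappa\,\epsilon)^{3/2},\ 1\}$ | $\min\{(\sqrt\kappa\,\epsilon)^{3/2},\ \kappa^{1/4}\epsilon,\ \sqrt\epsilon\}$ |

**Theorem 1.** There are an absolute constant $c>0$ and constants $C_L$, depending only on $L$, such that the following holds for each class and each $\epsilon\in(0,1]$.

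1. **Achievability.** The class contains an algorithm with the following property. For all $T\ge1$ and $\delta\in(0,1)$, and every instance satisfying Assumptions 1–3 with
$$\eta\ge C_L\,\eta_\star\sqrt{\log(4T/\delta)},$$
the state remains in $\mathcal C$ on $[0,T]$ with probability at least $1-\delta$. Moreover, $\|u-\pi(x)\|\le C_L\min\{K\epsilon,1\}$ at all times. For the current-state class with the cost oracle, the algorithm is deterministic, and $\eta\ge C_L\eta_\star$ gives safety for all $t\ge0$.

2. **Impossibility.** Let $L\ge20$, $\kappa\ge2401$, $0<\eta\le c\,\eta_\star$ and $\delta\in(0,1)$. There is a plant, of sufficiently large dimension, with the following property. For every algorithm in the class, there is an instance with this plant satisfying Assumptions 1–3 on which $x(1)\in\mathcal C$ has probability at most $\delta$.

The two statements are proved in Appendices A and B. The first rests on the fact that safety depends on time integrals of the input error, which can be much smaller than the error itself. For the second, the safe set drifts along hidden directions. Each query uncovers only a few decoy directions, and the decoys must be exhausted before a useful direction appears.

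### A. Algorithms Attaining the Bounds

Group the slots into periods $I_i=[iH,(i+1)H)$ with $H=2\epsilon$, and set
$$E:=\min\{2L,\ 400L^3K\epsilon\}.$$

**Algorithm 1 (tracker).** This standard building block uses one query per period. It maintains a piecewise constant estimate $z$, starting from $\pi(x_0)$.

- In the current-state version, it queries $(\hat x,z)$ at the current state. At the end of the period it replaces $z$ by $\Pi_{0,L}(z-\nabla_2J(\hat x,z)/\kappa)$.
- The unrestricted version follows [6]. Let $S_x(w)$ be the result of $n_s$ accelerated steps on $J(x,\cdot)$ from $w$, followed by $\Pi_{0,L}$. Divide time into frames of length $\Delta=n_sH$. During frame $j$, compute $S_{x(j\Delta)}(z)$, which replaces $z$ at the end of the frame.

**Algorithm 2 (barrier ascent).** Set $u_0=\pi(x_0)$ and $\beta=\sqrt{E\epsilon}$. During $I_i$, hold the input $u_i$ and query the barrier at the current state at an independent uniform instant $\tau_i\in I_i$. Give the other slot to the tracker. Then set
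$$u_{i+1}=\Pi_{z((i+1)H),\,E}\Big(u_i+\beta\,B(x(\tau_i))^\top\nabla h(x(\tau_i))\Big).\tag{4}$$

**Algorithm 3 (delayed corrections).** Suppose $\Delta\le1$ and run the unrestricted tracker. Let $\Delta_\ell=4^\ell\Delta$, and let $\ell_\star$ be the largest integer with $\Delta_{\ell_\star}\le1$. For $1\le\ell\le\ell_\star$, define
$$c_\ell(t):=S^{\ell}_{x(t)}(z(t))-S^{\ell-1}_{x(t)}(z(t)),$$
where powers denote composition. Level $\ell$ divides time into blocks of length $\Delta_\ell$. For each $i\ge0$, it:

- stores $(x,z)$ at an independent uniform instant $\tau_{\ell,i}$ of block $i$;
- computes $c_\ell(\tau_{\ell,i})$ during block $i+1$;
- outputs this vector throughout block $i+2$.

Its output is zero in the first two blocks. The input is $z$ plus the outputs of all levels.

The free slots of frame $j$ allow one evaluation of $S$. They go to level $\ell$ when $j$ is an odd multiple of $2^{\ell-1}$. Each computing block thus receives $2^\ell\ge\ell$ evaluations, so every deadline is met.

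### B. Interpretation of Theorem 1

**Optimal query rates.** Fix $L\ge20$, $T$ and $\delta$. For $\kappa\ge2401$ and small $\eta$, the least sufficient rate $1/\epsilon$ has the following order.

| $1/\epsilon$ | Cost oracle | Cost-and-barrier oracle |
|---|---|---|
| Current-state | $\kappa/\eta$ | $\min\{\sqrt\kappa/\eta,\ \eta^{-2}\}$ |
| Unrestricted | $\sqrt\kappa\,\eta^{-2/3}$ | $\min\{\sqrt\kappa\,\eta^{-2/3},\ \kappa^{1/4}/\eta,\ \eta^{-2}\}$ |

**Sharpness of the known certificate.** The upper left entry is the rate found in Section IV. Momentum, integral action, adaptation and randomization cannot improve its order as long as they use only cost gradients at the current state.

**Three regimes.** In the largest class, delayed corrections are optimal for $\kappa\le\eta^{-4/3}$, and barrier queries bring no gain in order. For $\eta^{-4/3}\le\kappa\le\eta^{-4}$, barrier ascent is optimal. For larger $\kappa$, the rate no longer depends on the conditioning of the cost.

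## VI. Conclusions

We determined, up to constants for a fixed horizon and failure probability, how fast a first-order optimizer must run to preserve a reduced-order safety certificate. The lower bounds require large $\kappa$ and high dimension, and they use thin safe sets with strongly curved barriers. Better rates may be possible in fixed dimension or under a curvature bound. In three of the four classes our algorithms are randomized, and we have not determined the corresponding deterministic rates.

## Appendix

### A. Proof of Theorem 1. Part I: Achievability

In this part, $C$ and the constants in $O(\cdot)$ depend only on $L$.

**Step 1: two safety tests.**

**Lemma 3.** Let $0\le\omega\le\eta/(4L(L+1))$. The state remains in $\mathcal C$ on $[0,T]$ if either of the following holds for all short intervals $I$:
$$\text{(i)}\ \int_I\nabla h(x)^\top B(x)(u-\pi(x))\,dt\ge-\omega,\qquad\text{(ii)}\ \Big\|\int_IB(x)(u-\pi(x))\,dt\Big\|\le\omega.$$

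*Proof.* By (2), $\nabla h^\top f_\pi\ge\eta/2$ on the strip $0\le h\le\eta/(2L)$.

Assume (i), and suppose that $h(x)$ first vanishes at $t\le T$. Let $t'<t$ be the last earlier time at which $h(x)=\eta/(2L)$. Splitting $[t',t]$ into short intervals gives
$$-\frac{\eta}{2L}\ge\frac\eta2(t-t')-\omega(t-t'+1)\ge-\omega,$$
a contradiction.

Assume (ii). Put $r=B(x)(u-\pi(x))$, and let $\dot\chi=-\chi+r$ with $\chi(0)=0$. Then
$$\|\chi(t)\|=\Big\|\int_0^\infty e^{-s}\int_{(t-s)_+}^t r(t')\,dt'\,ds\Big\|\le\int_0^\infty e^{-s}(s+1)\omega\,ds=2\omega.$$
The shifted state $\xi=x-\chi$ satisfies $\dot\xi=f_\pi(x)+\chi$, so $\|\dot\xi-f_\pi(\xi)\|\le2(L+1)\omega$. Hence $h(\xi)$ is nondecreasing while $\xi$ is in the strip, and it never falls below $\eta/(2L)$. Finally, $h(x)\ge\eta/(2L)-2L\omega>0$. $\square$

**Step 2: the tracker.** Since $\|z\|\le L$, we always have $\|z-\pi(x)\|\le2L$. The projection $\Pi_{0,L}$ does not increase the distance to $\pi(x)$, so Lemma 1 gives
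$$\|c_\ell(t)\|\le5\cdot4^{-\ell}\|z(t)-\pi(x(t))\|.\tag{5}$$
Thus $\|u-\pi(x)\|\le6L$ for $u=z$ and for Algorithms 2 and 3. It follows that $\|\dot x\|\le7L^2$ and that $\pi(x(t))$ is $7L^3$-Lipschitz in $t$.

For the current-state tracker, the errors at the starts of periods satisfy
$$e_{i+1}\le(1-1/\kappa)e_i+14L^3H,\qquad e_0=0.$$
Its error at any time is therefore at most $42L^3\kappa\epsilon$. For the unrestricted tracker, the errors at the starts of frames satisfy $e_{j+1}\le e_j/4+7L^3\Delta$. Its error at any time is at most $21L^3\Delta$, and $\Delta\le18\sqrt\kappa\,\epsilon$. In both cases,
$$\|z(t)-\pi(x(t))\|\le E.\tag{6}$$
Together with (4) and (5), this proves the input bound in the theorem. Also, $u=z$ satisfies test (ii) with $\omega=LE$ on every horizon. This settles the current-state class with the cost oracle.

**Step 3: barrier ascent.** Write
$$g(t)=B(x(t))^\top\nabla h(x(t)),\qquad\pi_i=\pi(x(iH)),\qquad\tilde u_i=u_i-\pi_i.$$
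Then $\|g\|\le L^2$ and $\|\tilde u_i\|\le2E$. By (6), the ball in (4) contains $\pi_{i+1}$, so
$$\|\tilde u_{i+1}\|^2\le\|\tilde u_i+\beta g(\tau_i)+\pi_i-\pi_{i+1}\|^2\le\|\tilde u_i\|^2+2\beta g(\tau_i)^\top\tilde u_i+C(E\epsilon+\beta^2+\epsilon^2).$$
Since $\epsilon\le E$ and $\beta^2=E\epsilon$, we obtain
$$g(\tau_i)^\top\tilde u_i\ge\frac{\|\tilde u_{i+1}\|^2-\|\tilde u_i\|^2}{2\beta}-C\beta.\tag{7}$$

The vector $\tilde u_i$ and the whole trajectory on $I_i$ are determined by $\tau_0,\dots,\tau_{i-1}$. Therefore
$$X_i:=\int_{I_i}g(t)^\top\tilde u_i\,dt-Hg(\tau_i)^\top\tilde u_i$$
are martingale differences with $|X_i|\le CEH$.

Let $I$ be short. Replacing $\pi(x(t))$ by $\pi_i$ on each period changes $\int_Ig^\top(u-\pi(x))\,dt$ by $O(\epsilon)$. The at most two incomplete periods contribute $O(E\epsilon)$. On the complete periods, sum (7) and apply Lemma 2. With probability at least $1-\delta$, for all short $I$,
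$$\int_Ig^\top(u-\pi(x))\,dt\ge-C\Big(\epsilon+E\epsilon+\frac{\epsilon E^2}{\beta}+\beta+E\sqrt{\epsilon\log(4T/\delta)}\Big).$$
Because $\epsilon\le E\le2L$, test (i) holds with
$$\omega=C\sqrt{E\epsilon\log(4T/\delta)}\le C\min\{\sqrt K\,\epsilon,\sqrt\epsilon\}\sqrt{\log(4T/\delta)}.\tag{8}$$

**Step 4: delayed corrections.** Let $\hat c_\ell(t)$ be the output of level $\ell$. By Lemma 1 and (6),
$$u-\pi(x)=\sum_{\ell=1}^{\ell_\star}(\hat c_\ell-c_\ell)+\big(S_x^{\ell_\star}(z)-\pi(x)\big),$$
and the last term has norm at most $4^{-\ell_\star}E\le4\Delta E$.

Fix $\ell$. Put $F(t)=B(x(t))c_\ell(t)$ and $F_i=F(\tau_{\ell,i})$, with $F_{-1}=F_{-2}=0$. Define
$$X_i=\Delta_\ell F_i-\int_{\text{block }i}F\,dt.$$
Condition on the sampling instants of all other levels. The path of $(x,z)$ on block $i$ is then determined by the samples from earlier blocks. Hence the $X_i$ are martingale differences, and $\|X_i\|\le C4^{-\ell}E\Delta_\ell$ by (5).

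Since $B(x(t))$ is $C$-Lipschitz in $t$,
$$\int_{\text{block }i}B(x)(\hat c_\ell-c_\ell)\,dt=X_i+\Delta_\ell(F_{i-2}-F_i)+O(4^{-\ell}E\Delta_\ell^2).$$
On a short interval, the middle terms telescope to at most four terms. These terms, the remainders and the incomplete blocks contribute $O(4^{-\ell}E\Delta_\ell)$ in total.

Apply Lemma 2 to level $\ell$ with failure probability $2^{-\ell}\delta$, and use $\Delta_\ell\le\sqrt{\Delta_\ell}$. With probability at least $1-\delta$, test (ii) holds with
$$\omega=CE\sqrt\Delta\sum_{\ell\ge0}2^{-\ell}\sqrt{\log(2^{\ell+2}T/\delta)}\le C(\sqrt\kappa\,\epsilon)^{3/2}\sqrt{\log(4T/\delta)}.\tag{9}$$

If $\Delta>1$, then $\sqrt\kappa\,\epsilon>1/18$, and $u=z$ already attains the entry for unrestricted algorithms with the cost oracle. Otherwise (9) gives that entry. Bound (8) gives the entry for current-state algorithms with the barrier. The last entry follows by choosing the better of the two unrestricted algorithms. $\blacksquare$

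### B. Proof of Theorem 1. Part II: Impossibility

**Step 1: parameters and plant.** Put $\lambda=\kappa-1$. Let $k$ be the largest even integer such that
$$600kp\le\lambda\qquad\text{and}\qquad k\le2/\epsilon,$$
where $p=2$ in the current-state case and $p=k$ in the unrestricted case. Then $k\ge2$, and $k$ is at least an absolute constant times $\min\{K,1/\epsilon\}$.

Divide $[0,1]$ into $M=\lceil4/(k\epsilon)\rceil$ *windows*. In this part, $\Delta=1/M$ denotes their length, so $k\epsilon/8\le\Delta\le k\epsilon/4$. Set $N=1$ in the current-state case and $N=M$ in the unrestricted case. For a small enough absolute $c$, the hypothesis $\eta\le c\eta_\star$ implies
$$400\,\eta\sqrt N\le\Delta,\tag{10}$$
and, for the cost-and-barrier oracle, also
$$400\,\eta\sqrt k\le\Delta.\tag{11}$$

We use $N$ *escape directions* $e_1,\dots,e_N$, and $k$ *decoys* $v_{j,1},\dots,v_{j,k}$ for each window $j$. Each of these vectors is drawn independently and uniformly from its own block of $d$ coordinate vectors of $\mathbb R^m$, where $m=d(N+Mk)$. They are therefore orthonormal. The integer $d$ will be chosen last.

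Window $j$ uses the escape direction $e_{r(j)}$, where $r(j)=1$ in the current-state case and $r(j)=j$ otherwise. Its decoys are split into $k/p$ ordered *lists* of length $p$. On each window, choose a $C^1$ partition of unity $\omega_{\mathcal D}(s)$ indexed by its lists $\mathcal D$.

- In the unrestricted case there is one list, with weight one.
- In the current-state case there are $k/2$ lists. We let each weight vanish outside an interval of length $4\Delta/k\le\epsilon$.

A list is *active* at $s$ if $s$ is interior to its window and its weight is positive.

The plant has state $x=(s,y)\in\mathbb R\times\mathbb R^m$, initial state $0$, and dynamics
$$\dot s=\nu(s):=\max\{-1,\min\{1,2-s\}\},\qquad\dot y=-\Pi_{0,3}(y)+u.$$
It does not depend on the random directions, and $s(t)=t$ on $[0,1]$.

**Step 2: the cost.** Set
$$R=2\eta,\qquad a=\frac{120\sqrt2\,\kappa R\sqrt N}{\lambda\Delta},\qquad q_j=\frac1{\sqrt2}\Big(a\,e_{r(j)}+\frac1{\sqrt k}\sum_{i=1}^kv_{j,i}\Big).$$
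We have $a\le400\eta\sqrt N/\Delta$. Thus (10) gives $a\le1$ and $\|q_j\|\le1$, while (11) gives $a\sqrt k\le\sqrt N$.

Let $\Lambda=5\sqrt{2k}$. For a list $\mathcal D=(v_1,\dots,v_p)$ of window $j$, define
$$\ell_i(\xi)=5-\frac ip-\Lambda v_i^\top\xi,\qquad G(\xi)=\max\big\{3\Lambda(\|\xi\|-1),\ \ell_1(\xi),\dots,\ell_p(\xi),\ \|\xi-q_j\|\big\},$$
$$\widehat G_{\mathcal D}(w)=\min_\xi\Big\{G(\xi)+\frac\lambda2\|w-\xi\|^2\Big\}.$$
This Moreau envelope is convex. Its gradient is $\lambda$-Lipschitz and equals $\lambda(w-\xi)$, where $\xi$ is the minimizing point.

Since $\ell_i(q_j)=-i/p$, we have $G(q_j)=0$. As $G\ge\|\cdot-q_j\|$, the subdifferential $\partial G(q_j)$ contains the unit ball. At $w=\lambda q_j/\kappa$, the minimizing point is therefore $q_j$, and $w+\nabla\widehat G_{\mathcal D}(w)=0$.

On each window let $b(s)=\Delta\rho^2(1-\rho)^2$, where $\rho\in[0,1]$ is the relative position of $s$ in the window. Set $b=0$ outside $[0,1]$. Define
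$$J(x,u)=\frac12\|u\|^2+b(s)^2\sum_{\mathcal D}\omega_{\mathcal D}(s)\,\widehat G_{\mathcal D}\big(u/b(s)\big),$$
omitting the second term where $b(s)=0$. Then $\pi(x)=b(s)\lambda q_j/\kappa$ on window $j$, and $\pi=0$ elsewhere. This policy is $C^1$, $1$-Lipschitz and bounded by $1/16$.

The gradient $\nabla\widehat G_{\mathcal D}$ is bounded and Lipschitz, and it equals $3\Lambda w/\|w\|$ for $\|w\|>3$. Hence $b\nabla\widehat G_{\mathcal D}(u/b)$ has bounded derivatives in $(b,u)$ almost everywhere and tends to zero with $b$. So $\nabla_2J$ is locally Lipschitz. Assumption 1 and the conditions on $f_\pi$, $B$ and $\pi$ in Assumption 3 follow.

**Lemma 4.** Let $1\le i\le p$ and $\zeta\le1/(4p\Lambda)$. Suppose that either $\|w\|>3$ or $|v_{i'}^\top w|\le\zeta$ for all $i'\ge i$. Then $\nabla\widehat G_{\mathcal D}(w)$ is unchanged when $G$ is replaced by
$$G_i=\max\{3\Lambda(\|\cdot\|-1),\ell_1,\dots,\ell_i\}.$$

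*Proof.* Let $\xi$ be the minimizing point for $G_i$. Since $G\ge G_i$, it suffices to show that $G(\xi)=G_i(\xi)$. As $G_i$ is $3\Lambda$-Lipschitz,
$$\|\xi-w\|\le3\Lambda/\lambda\le1/(4p\Lambda).$$
If $\|\xi\|\ge2$, then $3\Lambda(\|\xi\|-1)\ge\Lambda(\|\xi\|+1)$, which dominates every other term of $G$. Otherwise $\|w\|<3$, so $|\Lambda v_{i'}^\top\xi|\le1/(2p)$ for $i'\ge i$. Then $\ell_i(\xi)\ge\ell_{i'}(\xi)$ for $i'>i$, and $\ell_i(\xi)>3\ge\|\xi-q_j\|$. $\square$

**Step 3: an unmasked barrier.** Write $y_r=e_r^\top y$, and regard $\pi$ as a function of $s$. Define $\gamma:\mathbb R\to\mathbb R^N$ by
$$\gamma_r(s)=\int_0^s\exp(s'-s)\,e_r^\top\pi(s')\,ds'\quad(s\le1),\qquad\gamma_r(s)=(2-s)\gamma_r(1)\quad(s\ge1).$$
The function $\gamma$ is $C^1$ and does not depend on the random directions. It satisfies $\|\gamma'\|\le1/8$, and $\nu\gamma_r'=-\gamma_r+e_r^\top\pi$ for $s\le3$.

Since $\int_0^1b=\Delta/30$, the choice of $a$ gives $\int_0^1e_r^\top\pi=4R/\sqrt N$. Consequently,
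$$0\le\gamma_r\le\frac{4R}{\sqrt N}\ \text{ on }[0,1],\qquad\gamma_r(1)\ge\exp(-1)\frac{4R}{\sqrt N}.\tag{12}$$

Set
$$Z=(\|y\|-1)_+^2+\operatorname{dist}(s,[0,2])^2,\qquad W_0=\frac1{R^2}\sum_r(y_r-\gamma_r)^2+Z.$$
In Steps 3 and 4, dots denote derivatives along $f_\pi$. On the set $\Omega=\{-1\le s\le3,\ \|y\|\le3\}$, the derivative of $y_r-\gamma_r$ is $-(y_r-\gamma_r)$, and $\dot Z\le-2Z$. Thus $\dot W_0\le-2W_0$ on $\Omega$.

Fix a $C^1$ function $\Phi$ with $0\le\Phi'\le1$ that is the identity on $[0,\infty)$ and constant on $(-\infty,-1]$. For the cost oracle we take
$$h=R\,\Phi(1-W_0).$$
Then $\mathcal C=\{W_0\le1\}\subseteq\Omega$, $h(0)=2\eta$ and $\|\nabla h\|\le4$. On $\mathcal C$ we have $\dot h\ge RW_0=-h+2\eta$. All assumptions therefore hold, with $\alpha$ the identity.

**Step 4: masking the barrier.** The gradient of this barrier would reveal the escape directions. For the cost-and-barrier oracle, we redirect it toward the decoys while almost preserving $W_0$ and $\dot W_0$.

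Fix an odd $C^1$ function $\varphi$ with $0\le\varphi'\le1$ that is the identity on $[-1,1]$ and has zero derivative outside $[-2,2]$. For $\sigma>0$, define
$$\operatorname{cl}(\mu,\mu')=\mu'+\sigma\varphi\big((\mu-\mu')/\sigma\big).$$
This function is within $2\sigma$ of $\mu'$, and it equals $\mu$ when $|\mu-\mu'|\le\sigma$. Its two partial derivatives are nonnegative and sum to one.

Put $D_r=\operatorname{cl}(0,y_r)$, which vanishes for $|y_r|\le\sigma$. For a list $\mathcal D=(v_1,\dots,v_p)$ of window $j$, define
$$\mu_i=a\sqrt k\,v_i^\top y,\qquad Q_{p+1}=y_{r(j)},\qquad Q_i=\operatorname{cl}(\mu_i,Q_{i+1}),\qquad Q_{\mathcal D}=Q_1.$$
On window $j$, let $Q=\sum_{\mathcal D}\omega_{\mathcal D}Q_{\mathcal D}$.

Given $\sigma_0>0$, choose a $C^1$ function $\theta:\mathbb R\to[0,1]$ with $(1-\theta)b\le\sigma_0$ that vanishes outside $(0,1)$ and near the window endpoints. Define
$$W=\frac1{R^2}\Big[\sum_r(D_r-\gamma_r)^2-2\theta\,\gamma_{r(j)}\big(Q-D_{r(j)}\big)\Big]+Z,\qquad h=R\,\Phi(1-W),\tag{13}$$
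where $j$ is the window containing $s$. This function is $C^1$, and $h(0)=2\eta$. Below, constants in $O(\sigma)$ may depend on everything chosen so far, but not on $d$ or on the random directions.

*The margin.* The term containing $\theta$ is $O(\sigma)$ everywhere and vanishes for $s\notin[0,1]$. Hence $\mathcal C=\{W\le1\}\subseteq\Omega$ for small $\sigma$.

Work in $\Omega$, on window $j$, and write $r=r(j)$. Since $a\sqrt k\,v_i^\top q_j=e_r^\top q_j$, each argument $\mu\in\{\mu_1,\dots,\mu_p,y_r\}$ of $Q_{\mathcal D}$ obeys the same equation
$$\dot\mu=-\mu+e_r^\top\pi.$$
The partial derivatives of $Q_{\mathcal D}$ in these arguments are nonnegative and sum to one. Each vanishes unless its argument is within $2p\sigma$ of $y_r$. Therefore
$$Q_{\mathcal D}=y_r+O(\sigma),\qquad\dot Q_{\mathcal D}=\dot y_r+O(\sigma).$$
The same estimates hold for $Q$, because $\sum_{\mathcal D}\omega_{\mathcal D}'=0$.

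For every index $r$, the definition of $D_r$ gives, throughout $\Omega$,
$$D_r=y_r+O(\sigma),\qquad\tfrac{d}{dt}D_r^2=\tfrac d{dt}y_r^2+O(\sigma),\qquad|\dot D_r-\dot y_r|\le2\sigma+e_r^\top\pi.$$
The bracket in (13) equals $\sum_r(D_r^2-2\gamma_rY_r+\gamma_r^2)$, where $Y_{r(j)}=\theta Q+(1-\theta)D_{r(j)}$ and $Y_r=D_r$ otherwise. Since $e_r^\top\pi$ is at most $b$ and vanishes for $r\ne r(j)$,
$$Y_r=y_r+O(\sigma),\qquad|\dot Y_r-\dot y_r|\le\sigma_0+O(\sigma).$$
Choosing first $\sigma_0$ and then $\sigma$ small, we get $|W-W_0|+|\dot W-\dot W_0|\le1/50$ on $\Omega$. On $\mathcal C$ it follows that
$$\dot h=-R\dot W\ge RW-R/50\ge-h+\eta.$$

*The gradient bound.* We only need to consider $W\le2$. There, for small $\sigma$, both $R^{-2}\sum_r(D_r-\gamma_r)^2$ and $Z$ are at most $9/4$. These two terms contribute at most $27/8$ and $3R$ to $\|\nabla h\|$, and $R\le1/200$ by (10).

For the remaining term, the derivative in $s$ is $O(\sigma)$, and $\|\nabla_y(Q-D_{r(j)})\|\le1+a\sqrt k$. By (12), this term contributes at most
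$$\frac{8(1+a\sqrt k)}{\sqrt N}+O(\sigma)\le16+O(\sigma).$$
This is where (11) is used. Hence $\|\nabla h\|\le20$ for small $\sigma$, and Assumptions 1–3 hold.

**Step 5: what the queries reveal.** Fix the random seed of the algorithm, and consider its queries in $[0,1)$. For each list, count the queries at whose state it is active. When this count reaches $i\le p$, declare the $i$-th decoy of the list *revealed*. When it exceeds $p$, declare the escape direction of its window revealed.

At least $N/2$ escape directions are never revealed:

- For a current-state algorithm, each list is active during at most two slots. Its count never exceeds $p=2$.
- For an unrestricted algorithm, there are at most $2/\epsilon$ queries. At most $2/(k\epsilon)\le M/2$ counts can exceed $p=k$.

Fix $\zeta>0$ with $\zeta\le1/(4p\Lambda)$, $2\sqrt k\,\zeta<\sigma$ and $\zeta\le R/(100\sqrt N)$. The condition involving $\sigma$ is omitted for the cost oracle. Call a query $((s,y),w)$ *regular* if every direction $v$ that was unrevealed before it satisfies
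$$\|y\|\le3\ \Rightarrow\ |v^\top y|\le\zeta,\qquad\qquad\|w\|\le3b(s)\ \Rightarrow\ |v^\top w|\le\zeta\,b(s).$$

The answer to a regular query is given by a formula involving only the query, the counts and the directions revealed up to and including that query. For the cost gradient, apply Lemma 4 at $w/b(s)$ to each active list with count $i\le p$. If the count exceeds $p$, all directions of that window are already revealed.

For the barrier, $h$ is constant on $\{\|y\|>3\}$. If $\|y\|\le3$, then $D_r$ vanishes near the query for every unrevealed $e_r$. For an active list with count $i\le p$, the numbers $\mu_i,\dots,\mu_p,y_{r(j)}$ differ pairwise by less than $\sigma$. Backward induction gives $Q_i=\mu_i$ near the query. Hence $Q_{\mathcal D}$ depends there only on $v_1,\dots,v_i$. Inactive lists do not contribute, because a nonnegative $C^1$ weight has zero derivative at interior points where it vanishes.

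**Step 6: failure of the algorithm.** Consider a simulated run in which every query is answered by the formulas of Step 5, whether or not it is regular. Treat the final state $x(1)$, with $w=0$, as one more query that reveals nothing.

In this run, each query is a function of the directions revealed before it. Conditionally on those, every unrevealed direction $v$ is still uniform in its block. For a fixed vector $\xi$ with $\|\xi\|\le3$, we have $\mathbb E(v^\top\xi)^2\le9/d$. By Chebyshev's inequality and a union bound, some query is irregular with probability at most
$$\Big(\frac2\epsilon+1\Big)(N+Mk)\frac{18}{d\zeta^2}.$$
Choose $d$ so that this is at most $\delta$. The choice does not depend on the algorithm.

If all simulated queries are regular, the true and simulated runs coincide, by induction on the queries. If $\|y(1)\|>3$, then $x(1)\notin\mathcal C$. Otherwise $|y_r(1)|\le\zeta$ for at least $N/2$ indices $r$, and (12) yields
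$$W_0(x(1))\ge\tfrac12\big(4\exp(-1)-0.01\big)^2>1.06.$$
In the masked case this gives $W(x(1))>1.04$. With either barrier, $x(1)\notin\mathcal C$.

Thus, for every seed, $x(1)\in\mathcal C$ has probability at most $\delta$ over the random directions. Averaging over the seed shows that some fixed choice of directions gives the required instance. $\blacksquare$
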